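\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{remarks}[theo]{Remarks}
\newtheorem{lem}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathbb I}
\newcommand{\ee}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.} }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Recovering Stationary Gaussian Sequences and Their Maxima\\[2pt] from Contracted Samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

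\noindent{\bf Abstract}: We ask whether a stationary Gaussian sequence and its sample maximum can be reconstructed after its terms have been multiplied by unobserved iid factors in $[0,1]$. Let $\beta$ be the proportion of frequencies at which the spectral density is positive, and let $p$ be the total mass of the non-zero atoms of the factor law. The two-sided contracted sequence determines the Gaussian one if $\beta<p$. It does not if $\beta>p$ and the factor law has no singular continuous part. In the latter case, under Berman's condition and lower semicontinuity of the spectral and factor densities, no estimator of the maximum of $n$ terms has error $o_{\PP}((\ln n)^{-1/2})$. If instead the closed support of the spectral measure has measure less than $p$, then $n$ contracted observations give this maximum up to an exponentially small error, with probability tending to one.

\section{Introduction and Main Results}

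Let $X=(X_k)_{k\in\Z}$ be a stationary Gaussian sequence with $N(0,1)$ marginals and correlations $\rho(k)=\EE X_0X_k$, and put $M_n=\max_{1\le k\le n}X_k$. Berman (1964) proved that if
\begin{equation}\label{berman}
\lim_{n\to\infty}\rho(n)\ln n=0,
\end{equation}
then $\PP(M_n\le a_nx+b_n)\to\Lambda(x)=\exp(-e^{-x})$, where
\[
a_n=(2\ln n)^{-1/2},\qquad b_n=a_n^{-1}-\tfrac12a_n(\ln\ln n+\ln4\pi).
\]
Hashorva and Weng (2013a) study the situation in which $X$ is hidden and one sees only the contracted sequence
\[
Y_k=S_kX_k .
\]
The factors $S_k$ are iid and independent of $X$, and their law $F$ on $[0,1]$ has upper endpoint $1$. For iid $X$ and any such $F$, they show that $M_n^*=\max_{1\le k\le n}Y_k$ has a Gumbel limit. The constants are $b_n^*\sim(2\ln n)^{1/2}$, the $(1-1/n)$-quantile of $Y_0$, and $a_n^*=1/b_n^*$. They extend this to dependent $X$ under conditions on $\rho$ and on the tail of $F$. Further limit laws for the observed extremes are in Hashorva and Weng (2013b) and Hashorva et al.\ (2013).

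Our question goes in the opposite direction: \emph{what do the contracted observations tell us about $X$, and in particular about the hidden maximum $M_n$?} The next statement, a routine consequence of known results, suggests that they tell us little.

\begin{prop}\label{prop}
If \eqref{berman} holds and $F(\{1\})=0$, then for all $x,y\in\R$
\[
\PP(M_n\le a_nx+b_n,\ M_n^*\le a_n^*y+b_n^*)\to\Lambda(x)\Lambda(y).
\]
\end{prop}

Nevertheless, the contraction can sometimes be undone completely. Let $\T=\R/\Z$, with Lebesgue measure $|\cdot|$ of total mass one, and write
\[
\rho(k)=\int_\T e^{2\pi ik\theta}\mu(d\theta),\qquad \mu(d\theta)=f(\theta)\,d\theta+\mu_s(d\theta),
\]
with $\mu_s$ singular. Let $\Sigma$ be the closed support of $\mu$, and set
\[
E=\{f>0\},\qquad \beta=|E|\le|\Sigma| .
\]
Let $\cA$ be the set of atoms of $F$ in $(0,1]$, let $g$ be the density of the absolutely continuous part of $F$, and set
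\[
p=F(\cA),\qquad p^*=1-F(\{0\})-\int_0^1g(s)\,ds .
\]
Thus $p\le p^*$, with equality exactly when $F$ has no singular continuous part. We call $X$ \emph{recoverable} if it is almost surely equal to a measurable function of $Y=(Y_k)_{k\in\Z}$. Our first main result needs no condition on the decay of $\rho$.

\begin{theo}\label{th1}
i) If $\beta<p$ or $\beta=0$, then $X$ is recoverable.\\
ii) If $\beta>p^*$, then $X$ is not recoverable.
\end{theo}

For every $F$ without singular continuous part, the transition therefore occurs at $\beta=p$. The maximum is attained at an atypical site of a finite sample, so Theorem \ref{th1} does not by itself say how well $M_n$ can be estimated. For the negative half of the answer we use the following regularity condition.

\medskip\noindent{\bf Assumption A}. {\it The densities $f$ and $g$ have lower semicontinuous versions.}

\begin{theo}\label{th2}
i) If $|\Sigma|<p$, then there are $c>0$ and statistics $T_n=T_n(Y_1,\dots,Y_n)$ such that
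\[
\PP(|T_n-M_n|\le e^{-cn})\to1 .
\]
ii) Suppose that $\beta>p^*$ and that \eqref{berman} and Assumption A hold. Then for all statistics $T_n=T_n(Y)$ and all positive $\ve_n=o(a_n)$
\[
\limsup_{n\to\infty}\PP(|T_n-M_n|\le\ve_n)\le p^*<1 .
\]
\end{theo}

The constant $b_n$ already estimates $M_n$ with error $O_\PP(a_n)$. In case ii), even the whole contracted sequence cannot improve this order.

Section 2 gives an example, compares the results with earlier work, and extends Theorem \ref{th2} i) from the maximum to the whole sample. All proofs are in Section 3.

\section{Discussion and Extensions}

The limit law of $M_n^*$ is governed by the tail of $F$ at $1$, but recoverability is not. For $0<\beta\le1$ and $0\le p\le1$ take
\[
\rho(k)=\frac{\sin\pi\beta k}{\pi\beta k},\qquad F=p\sum_{j\ge2}\frac{\delta_{1-1/j}}{j(j-1)}+(1-p)\,\mathrm{Unif}(0,1).
\]
Here $|\Sigma|=\beta$ and $p^*=p$, and both \eqref{berman} and Assumption A hold. Since $\PP(S_0>1-1/u)\sim1/u$, the Gumbel limit for $M_n^*$ holds with the same constants for all $(\beta,p)$. Moreover $M_n^*$ is always asymptotically independent of $M_n$. Yet the contracted sample gives $M_n$ to within $e^{-cn}$ when $\beta<p$, and not to within $o_\PP((\ln n)^{-1/2})$ when $\beta>p$.

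Theorem \ref{th1} belongs to the perfect filtering problem of Furstenberg (1967), who recovered a stationary signal from its sum with a disjoint noise; see also Furstenberg et al.\ (1995). Ku\l aga-Przymus and Lema\'nczyk (2020) study the multiplicative version for finite-valued signals and factors in $\{0,1\}$. Lev et al.\ (2013) recover signals with thin spectrum from additive Gaussian noise. Our case $\beta=0$, in which $X$ has zero entropy, is in this spirit and needs only a classical linear filter. If $\beta>0$ and $F$ is not degenerate, signal and noise both have positive entropy and are not disjoint.

Unused bandwidth has long been known to permit the removal of sufficiently sparse errors, see Wolf (1983) and Donoho and Stark (1989). In Theorem \ref{th1} i), by contrast, every observation may be altered. The value of the threshold is suggested by a dimension count. Wu and Verd\'u (2010) show that an iid discrete--continuous source can be decoded from suitably chosen linear measurements, at a rate equal to the weight of its continuous part. Geiger and Koch (2019) identify $\beta$ as the information dimension rate of $X$. One thus compares $\beta+(1-p)$ unknowns per site with one observation. This count is not a proof, because our measurements are bilinear and cannot be chosen, and $E$ is an arbitrary symmetric measurable set.

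The main step is Lemma \ref{key}. If $S'X'=SX$ is a second explanation of the data, drawn from the conditional law, then multiplication by $S/S'$ must commute with the projection onto certain linear relations satisfied by $X'$. This forces $S=S'$ at the atoms. Lemmas \ref{dim}--\ref{sampling}, which concern sampling at known sites, are only tools. We prove them for completeness and claim no novelty for them.

Theorem \ref{th2} i) is a consequence of the following stronger statement, which includes the ends of the sample.

\begin{theo}\label{th3}
Suppose that $|\Sigma|<p$, and let $\hat X_{n,k}$ be a conditional median of $X_k$ given $Y_1,\dots,Y_n$. Then for some $c>0$
\[
\PP\Bigl(\max_{1\le k\le n}|\hat X_{n,k}-X_k|\le e^{-cn}\Bigr)\to1 .
\]
\end{theo}

\begin{remarks}
i) For Beta distributed factors, $X$ is recoverable if and only if $\mu$ is singular. If the factors are rounded up to a finite grid, however fine, every $X$ with $\beta<1$ becomes recoverable.\\
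ii) We do not decide the cases $p\le\beta\le p^*$ with $\beta>0$. The parameters alone cannot decide all of them. For iid $X$ we have $\beta=p=1$ both when $S_k\equiv1$ and when $S_k$ is uniform on $\{1/2,1\}$, and only the first case is recoverable.\\
iii) The estimators depend on $\mu$ and $F$. We make no claim about the cost of computing them.
\end{remarks}

\section{Proofs of the Main Results}

\pf{Proposition \ref{prop}}
Let $\overline\Phi$ be the standard normal tail. Theorem 6.1.3 of Leadbetter et al.\ (1983) gives the following under \eqref{berman}: if $\min_{k\le n}u_{nk}\ge c\sqrt{\ln n}$ for some $c>0$ and $\sum_{k\le n}\overline\Phi(u_{nk})\to\tau<\infty$, then $\PP(X_k\le u_{nk},\,1\le k\le n)\to e^{-\tau}$.

Put $u_n=a_nx+b_n$, $v_n=a_n^*y+b_n^*$ and $u_{nk}=\min(u_n,v_n/S_k)$. By Theorem 1.1 of Hashorva and Weng (2013a), which is the iid result recalled in Section 1, $n\PP(Y_0>v_n)\to e^{-y}$. For $0<s<1$,
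\[
n\PP(X_0>u_n,Y_0>v_n)\le n\overline\Phi(u_n)\PP(S_0>s)+n\overline\Phi(v_n/s)\to e^{-x}\PP(S_0>s),
\]
and the limit tends to $0$ as $s\uparrow1$. So the mean of $\sum_{k\le n}\overline\Phi(u_{nk})$ tends to $e^{-x}+e^{-y}$. Its variance tends to $0$, because the terms are independent and uniformly small. Apply the quoted theorem conditionally on $S$, along almost surely convergent subsequences. \QED

We now fix notation. Let $\ee_k$ be the unit vectors of $\ell^2=\ell^2(\Z)$, and let $\hat u(\theta)=\sum_ku_ke^{-2\pi ik\theta}$. For summable $u$ we have $\EE|\sum u_kX_k|^2=\int|\hat u|^2d\mu$. For $A\subset\Z$ and $D\subset\T$ put
\[
\ell^2(A)=\{u\in\ell^2:u=0\text{ off }A\},\qquad V_D=\{u\in\ell^2:\hat u=0\text{ a.e.\ off }D\}.
\]
We write $D_\eta$ for the closed $\eta$-neighbourhood of $D$, and $\sinc t=(\sin t)/t$. A \emph{$q$-set} is a random set that contains each integer independently with probability $q$.

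We use the Murray--von Neumann dimension. A random closed subspace or operator is \emph{stationary} if it is a measurable, translation-equivariant function of an underlying stationary process. For a stationary subspace $H\subset\ell^2$ with orthogonal projection $P_H$, put $\dim H=\EE\langle P_H\ee_0,\ee_0\rangle$. In $\ell^2\oplus\ell^2$ we add the two diagonal entries at the site $0$. Thus $\dim V_D=|D|$ and $\dim\ell^2(A)=\PP(0\in A)$. If $H\subset H'$, then $\dim H\le\dim H'$, with equality only if $H=H'$ a.s. For a bounded stationary operator $T$,
\begin{equation}\label{rank}
\dim H=\dim(H\cap\ker T)+\dim\overline{TH}.
\end{equation}
Indeed, the partial isometry $U$ in the polar decomposition of $TP_H$ satisfies $\sum_k\EE|U_{k0}|^2=\sum_k\EE|U_{0k}|^2$ by stationarity, so its initial and final spaces have the same dimension. In particular, for stationary $H,H'\subset\ell^2$,
\begin{equation}\label{inter}
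\dim(H\cap H')\ge\dim H+\dim H'-1 .
\end{equation}

We also need a small ball bound. Let $W$ be a Gaussian vector in $\R^n$ with any mean, whose covariance matrix $C$ has at least $cn$ eigenvalues $\ge c^2$. Then
\begin{equation}\label{ball}
\PP(\|W\|\le\ve\sqrt n)\le e^{n/2}\,\EE e^{-\|W\|^2/(2\ve^2)}\le e^{n/2}\det(I+\ve^{-2}C)^{-1/2}\le e^{n/2}(\ve/c)^{cn}.
\end{equation}

\begin{lem}\label{dim}
If $A$ is a $q$-set and $D\subset\T$ is measurable, then $\dim(V_D\cap\ell^2(A))=(|D|+q-1)_+$.
\end{lem}

\pf{Lemma \ref{dim}}
We may assume $0<q<1$. The lower bound is \eqref{inter}. Suppose first that $D$ is a union of $L$ distinct arcs $I_1,\dots,I_L$ of the form $[j/m,(j+1)/m)$, with $L/m<1-q$. We show that $H=V_D\cap\ell^2(A)$ is a.s.\ trivial.

For $v\in H$ define the entire function $G^v:\mathbb C\to\mathbb C^L$ by $G^v_l(z)=\int_{I_l}\hat v(\theta)e^{2\pi iz\theta}d\theta$. Then $v_k=\sigma(G^v(k))$, where $\sigma$ is the sum of the coordinates. Put $H_z=\{G^v(z):v\in H\}$ and $r=\max_z\dim_{\mathbb C}H_z\le L$. By ergodicity $r$ is a.s.\ constant. Suppose that $r\ge1$, and choose $v^1,\dots,v^r\in H$ with
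\[
\omega=G^{v^1}\wedge\dots\wedge G^{v^r}\not\equiv0 .
\]
Off the discrete zero set of $\omega$, the space $H_z$ is the $r$-plane with Pl\"ucker vector $\omega(z)$. Dividing $\omega$ by a power of $z-k$, we see that the $r$-plane $\mathcal V_k=\lim_{z\to k,\,z\ne k}H_z$ exists for every $k\in\Z$. By continuity it contains $H_k$.

Almost surely, every finite modification of $A$ has the same value of $r$. Removing points from $A$ can only shrink the spaces $H_z$, so if it preserves $r$ it also preserves the planes $\mathcal V_k$. Hence $\mathcal V_k$ is a.s.\ unchanged by finite modifications of $A$. By Kolmogorov's zero-one law it is deterministic, and by stationarity $\mathcal V_k=\mathcal V$ does not depend on $k$.

If $\sigma$ vanished on $\mathcal V$, every $v\in H$ would be zero, contrary to $r\ge1$. So $\mathcal V\cap\ker\sigma$ has dimension $r-1$. For $k\notin A$ this space contains all $G^{v^i}(k)$, and therefore $\omega(k)=0$. Take a coordinate of $\omega$ that is not identically zero. After multiplication by an exponential it is $O(e^{\pi r|\mathrm{Im}\,z|/m})$. If $N(t)$ counts its zeros in $|z|\le t$, Jensen's formula gives
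\[
\int_1^RN(t)\,\frac{dt}t\le\frac{2rR}m+O(\ln R).
\]
But $N(t)\ge(2(1-q)-o(1))t$. Thus $1-q\le r/m\le L/m$, a contradiction.

For general $D$ and $\ve>0$, choose a union of arcs $D'$ as above with $|D'|<1-q$ and $|D\setminus D'|\le(|D|+q-1)_++\ve$. Then $V_D\cap\ell^2(A)$ meets $V_{(D\setminus D')^c}$ only in $0$. By \eqref{inter} its dimension is at most $|D\setminus D'|$. \QED

\begin{lem}\label{checks}
Let $A$ be a $q$-set, let $D=-D$ satisfy $0<|D|<q$, and let $Q$ be the projection onto $V_{D^c}\cap\ell^2(A)$. Then $Q$ is real. Almost surely, for every $k\in A$ we have $Q_{kk}>0$, and $Q_{jk}\ne0$ for infinitely many $j$.
\end{lem}

\pf{Lemma \ref{checks}}
The range of $Q$ is closed under conjugation, so $Q$ is real. The range lies in $\ell^2(B)$, where $B=\{k:Q_{kk}>0\}\subset A$. Let $N$ be an independent $t$-set with $t>0$ and $q(1-t)>|D|$. Then $V_{D^c}\cap\ell^2(A\setminus N)$ is the intersection of the range of $Q$ with $\ell^2((B\cap N)^c)$. Lemma \ref{dim} and \eqref{inter} give
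\[
q(1-t)-|D|\ge q-|D|-t\,\PP(0\in B).
\]
Hence $\PP(0\in B)\ge q$, and $B=A$ a.s. Finally, a non-zero vector $Q\ee_k$ cannot have finite support, since its Fourier transform vanishes on a set of positive measure. \QED

From now on $K(A)=V_{E^c}\cap\ell^2(A)$, and $Q^A$ is the projection onto $K(A)$. Part b) of the next lemma says that the elements of $K(A)$ are linear relations among the $X_k$, $k\in A$.

\begin{lem}\label{sampling}
Let $A$ be a $q$-set with $q>\beta$. Almost surely:\\
a) the functions $\hat\ee_k$, $k\in A$, span a dense subspace of $L^2(\mu)$;\\
b) every $u\in K(A)$ is an $\ell^2$-limit of finitely supported $u^{(m)}\in\ell^2(A)$ with $\int|\hat u^{(m)}|^2d\mu\to0$.
\end{lem}

\pf{Lemma \ref{sampling}}
Let $H\subset\ell^2\oplus V_E$ be the closure of the set of pairs $(u,v)$ with $u\in\ell^2(A)$ finitely supported and $\hat v=\sqrt f\,\hat u$. Its first coordinates are dense in $\ell^2(A)$, so $\dim H\ge q$ by \eqref{rank}. Let $H_2\subset V_E$ be the closure of its second coordinates, and let $H_1=\{u:(u,0)\in H\}$. Passing to a.e.\ convergent subsequences shows that $H_1\subset K(A)$. By \eqref{rank} and Lemma \ref{dim},
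\[
q\le\dim H_1+\dim H_2\le(q-\beta)+\beta .
\]
Hence $H_2=V_E$ and $H_1=K(A)$. These are a) and b) with $f\,d\theta$ in place of $\mu$.

To include $\mu_s$, write $L^2(d\theta+\mu)=L^2((1+f)d\theta)\oplus L^2(\mu_s)$. It suffices to show that the closed span of $\{\hat\ee_k:k\in A\}$ a.s.\ contains the second summand, since the singular component of any approximation can then be adjusted freely. Given $\psi\in L^2(\mu_s)$, take finitely supported $\phi$ with $\hat\phi\to(0,\psi)$. Then $\|\phi\|\to0$, and $u=q^{-1}\phi\,\I_A$ satisfies
\[
\EE\int|\hat u-\hat\phi|^2(d\theta+d\mu)=2(q^{-1}-1)\|\phi\|^2\to0 .
\]
So $(0,\psi)$ lies in the closed span a.s., and separability finishes the proof. \QED

In the next lemma $(X',S')$ is a conditionally independent copy of $(X,S)$ given $Y$, as is usual in the theory of joinings. The four sequences are jointly stationary, $(X',S')$ has the law of $(X,S)$, and $S_k'X_k'=S_kX_k$ for all $k$.

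\begin{lem}\label{key}
Let $\cA_0\subset\cA$ be finite with $F(\cA_0)>\beta$. Put $A'=\{k:S'_k\in\cA_0\}$ and $Q=Q^{A'}$. Almost surely, $Q_{jk}\neq0$ implies $S_j/S_j'=S_k/S_k'$.
\end{lem}

\pf{Lemma \ref{key}}
Let $R$ be the diagonal operator with entries $R_k=S_k/S_k'$ on $A'$ and $R_k=0$ elsewhere. Then $\|R\|\le1/s_0$, where $s_0=\min\cA_0$, and $X'_k=R_kX_k$ on $A'$. Let $\Gamma$ be the Fourier multiplier with symbol $\min(f,1)^{1/2}$. We shall prove that
\begin{equation}\label{b}
b:=\EE\|\Gamma RQ\ee_0\|^2=0 .
\end{equation}
By stationarity this gives $\Gamma RQ=0$, that is, $RK(A')\subset K(A')$. Since $R$ is self-adjoint, it then commutes with $Q$. So $Q_{jk}(R_j-R_k)=0$, which is the claim.

Suppose that $b>0$. Let $B_n:\R^n\to\ell^2$ have columns $\Gamma RQ\ee_k$, $1\le k\le n$. Then $\|B_n\|\le1/s_0$, and the Hilbert--Schmidt norm satisfies $\EE\|B_n\|_{HS}^2=bn$. If $N$ counts the singular values of $B_n$ that are at least $2c$, then
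\[
b\le4c^2+s_0^{-2}\bigl(2c+\PP(N\ge2cn)\bigr).
\]
We can therefore fix $c\in(0,1)$ such that $\PP(N\ge2cn)\ge c$ for all $n$.

Let $\ve>0$. There are $m$ and a real vector $u^0$, supported in $A'\cap[-m,m]$ and determined by this set, such that
\[
\EE\|u^0-Q\ee_0\|^2+\EE\int|\hat u^0|^2d\mu<\ve^3 .
\]
To see this, minimise $\|u-Q\ee_0\|^2+\int|\hat u|^2d\mu$ over real $u$ supported in $A'\cap[-l,l]$. The minimum is at most $1$, and it tends to $0$ a.s.\ as $l\to\infty$ by Lemma \ref{sampling} b). Fix a large $l$, and replace the minimiser by its conditional expectation given $A'\cap[-m,m]$, with $m\ge l$ large.

Let $u^k$ be the vector obtained by the same rule at the site $k$. Let $\tilde B_n$ have columns $\Gamma Ru^k$, and put
\[
W_k=\sum_ju^k_jX_j'=\sum_ju^k_jR_jX_j,\qquad1\le k\le n.
\]
As $X'$ is independent of $A'$, we have $\EE W_k^2\le\ve^3$. By Markov's inequality, with probability at least $1-2\ve$,
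\[
\|W\|\le\ve\sqrt n\qquad\text{and}\qquad\|\tilde B_n-B_n\|_{HS}^2\le\ve^2n/s_0^2 .
\]
If $\ve^2\le s_0^2c^3$, the second bound leaves $\tilde B_n-B_n$ with at most $cn$ singular values above $c$. By Weyl's inequality, the event
\[
\mathcal E_n=\{\|W\|\le\ve\sqrt n,\ \tilde B_n\text{ has at least $cn$ singular values }\ge c\}
\]
has probability at least $c-2\ve$.

We now bound $\PP(\mathcal E_n)$ from above, using the second expression for $W_k$. In that form $W$ and $\tilde B_n$ depend on the copy only through the word $(S_j'\I_{A'}(j))_{1-m\le j\le n+m}$, which has at most $(\#\cA_0+1)^{n+2m}$ values. Substitute any fixed word for it, and condition on $S$. Then $\tilde B_n$ is deterministic and $W$ is Gaussian. Its covariance matrix dominates $\tilde B_n^*\tilde B_n$, because $\mu\ge\min(f,1)\,d\theta$. By \eqref{ball} and a union bound over the words,
\[
\PP(\mathcal E_n)\le(\#\cA_0+1)^{n+2m}e^{n/2}(\ve/c)^{cn}.
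\]
For small fixed $\ve$ this tends to $0$ as $n\to\infty$. This contradiction proves \eqref{b}. \QED

\pf{Theorem \ref{th1}}
i) Let $\beta=0$. Since $\mu$ is singular, there are finitely supported $\phi$ with $\hat\phi\to1$ in $L^2(\mu)$ and $\|\phi\|\to0$. Then $\sum\phi_kX_k\to X_0$ in $L^2$, and $\EE|\sum\phi_k(Y_k-X_k\EE S_0)|^2=\|\phi\|^2\,\mathrm{Var}\,S_0\to0$. So $\sum\phi_kY_k/\EE S_0\to X_0$.

Let $0<\beta<p$, and put $A=\{k:S_k\in\cA\}$ and $A'=\{k:S'_k\in\cA\}$. Take finite sets $\cA_m\uparrow\cA$ with $F(\cA_m)>\beta$, and put $A_m'=\{k:S_k'\in\cA_m\}$. The spaces $K(A'_m)\subset K(A')$ increase, and by Lemma \ref{dim} their dimensions tend to $p-\beta=\dim K(A')$. Hence $Q^{A_m'}\to Q^{A'}$ strongly, a.s. By Lemma \ref{key}, on $\{0\in A'\}$ we have
\begin{equation}\label{ratio}
S_j/S_j'=S_0/S_0'\qquad\text{for all }j\in J:=\{j:Q^{A'}_{j0}\ne0\}.
\end{equation}
The set $J\subset A'$ is determined by $A'$, and it is infinite by Lemma \ref{checks}.

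On $\{0\in A'\}$ we have $S_0X_0=S_0'X_0'\ne0$, so $S_0>0$. By \eqref{ratio}, $S_0$ belongs to the countable set $\{S_js/s':j\neq0,\ s,s'\in\cA\}$. This set is independent of $S_0$, so $S_0$ is a.s.\ an atom whenever it belongs to it. Thus $A'\subset A$, and by symmetry $A'=A$.

Given $A$, the variables $S_j$, $j\in J$, are iid with law $F(\cdot\mid\cA)$. The same is true of the $S_j'$, $j\in J$. Their averages over $J\cap[-n,n]$ therefore converge a.s.\ to the same positive number, and the common ratio in \eqref{ratio} equals $1$. So $S_0\I_A(0)$ agrees a.s.\ with its conditionally independent copy, which means that it is a function of $Y$. Consequently $A$ and $(X_k)_{k\in A}$ are functions of $Y$. Since $A$ is independent of $X$, Lemma \ref{sampling} a) shows that they determine $X$.

\smallskip
ii) Choose $c>0$ such that $D=\{f>2c\}$ has $|D|>p^*+3c$. The covariance matrix $C_n$ of $X^{(n)}=(X_1,\dots,X_n)$ dominates $2cP_n$, where $P_n$ is the Toeplitz matrix with symbol $\I_D$. We have $0\le P_n\le I$ and $\mathrm{tr}\,P_n=|D|n$, and $\mathrm{tr}\,P_n^2\sim|D|n$ by Parseval's identity. Hence, for large $n$, $C_n$ has at least $(p^*+3c)n$ eigenvalues $\ge c$.

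Let $N\subset(0,1]$ be a Lebesgue null set with $F(N)=p^*$. Call the site $k$ \emph{blurred} if either $S_k=0$, or $S_k\in(0,1]\setminus N$, $g(S_k)\le M$ and $1/M\le|X_k|\le M$. Fix $M$ so large that a site is blurred with probability at least $1-p^*-c$. Let $B$ be the set of sites in $\{1,\dots,n\}$ that are not blurred. By Markov's inequality, $\PP(\#B\le(p^*+2c)n)\ge c$. Given $X$, the law of $Y_k$ restricted to the event that $k$ is blurred is dominated by the fixed measure $\nu=\delta_0+M^2\I_{[-M,M]}(y)\,dy$.

Suppose that $X$ is recoverable. By martingale convergence and stationarity, $\psi_n=\EE(X^{(n)}\mid Y_1,\dots,Y_n)$ satisfies $\EE\|X^{(n)}-\psi_n\|^2=o(n)$. Regard $\psi_n$ as a Borel function on $\R^n$, and sum over the values of $B$. For every $\ve>0$ and large $n$ we obtain
\[
\frac c2\le\sum_{\#B\le(p^*+2c)n}\iint\PP\Bigl(\bigl\|X^{(n)}-\psi_n\bigl((s_kX_k)_{k\in B},(y_k)_{k\notin B}\bigr)\bigr\|\le\ve\sqrt n\Bigr)\prod_{k\in B}F(ds_k)\prod_{k\notin B}\nu(dy_k).
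\]
In each integrand condition on $(X_k)_{k\in B}$. This makes $\psi_n$ constant and changes $C_n$ by a matrix of rank at most $\#B$, so at least $cn$ eigenvalues $\ge c$ remain. By \eqref{ball} the right-hand side is at most $2^n(1+2M^3)^ne^{n/2}(\ve/c)^{cn}$. For small $\ve$ this tends to $0$, a contradiction. \QED

The next lemma is deterministic. It turns information at most sites into information at a prescribed site. Let $\mathcal N$ be the space of sequences $v$ with $\sum(1+|j|)|v_j|<\infty$ and $\hat v=0$ on $\Sigma$.

\begin{lem}\label{window}
For every $\eta\in(0,1)$ there are $\delta,c>0$ such that the following holds for all large $n$. Let $x$ satisfy $|x_j|\le n+|j|$ for all $j\in\Z$, and $\sum v_jx_j=0$ for all $v\in\mathcal N$. Let $1\le k\le n$, and let $u\in V_{(\Sigma_\eta)^c}$ satisfy $u_k=1$ and $\sup_j|u_j|\le n$. If $|u_jx_j|\le\kappa$ for all but at most $\delta n$ indices $j\in[1,n]$, then
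\[
|x_k|\le e^{-cn}+\kappa e^{\eta n}.
\]
\end{lem}

\pf{Lemma \ref{window}}
Choose $\delta\le\eta/4$ so small that $4\delta\ln(6e/\delta)\le\eta\sqrt\delta/2$. Let $I=[-\delta n,n+\delta n]$. Let $J$ consist of the exceptional indices other than $k$, together with the integers in $I\setminus[1,n]$. Then $m=\#J$ satisfies $\delta n\le m\le4\delta n$ for large $n$. Define
\[
P(t)=\sinc^3\Bigl(\frac{\eta(t-k)}3\Bigr)\prod_{j\in J}\Bigl[\frac{t-j}{k-j}\,\sinc\Bigl(\frac{\eta(t-k)}m\Bigr)\Bigr],\qquad
H(t)=\cos\Bigl(\eta\sqrt{(t+\delta n)(t-n-\delta n)}\Bigr).
\]
The second function is a classical window of Kaiser type. Both are entire, of exponential types at most $2\eta$ and $\eta$.

For real $t$ and $j\in J$ we have $|t-j|\,|\sinc(\eta(t-k)/m)|\le2n+m/\eta\le3n$. Also $\prod_{j\in J}|k-j|\ge m!/2^m\ge(m/2e)^m$. Hence, with $C$ depending only on $\eta$,
\[
|P(t)|\le C(6en/m)^m(1+|t-k|)^{-3}\le Ce^{\eta\sqrt\delta\,n/2}(1+|t-k|)^{-3}.
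\]
Furthermore $|H|\le1$ on $\R\setminus I$, $|H|\le e^{\eta(1/2+\delta)n}$ on $I$, and $H(k)\ge\frac12e^{\eta\sqrt\delta\,n}$.

Put $w=PH/H(k)$, so that $w(k)=1$ and $w=0$ on $J$. By the Paley--Wiener theorem, $w$ is the Fourier transform of a continuous function supported in $|\theta|\le3\eta/(2\pi)<\eta$. Therefore $(u_jw(j))_j\in\mathcal N$, and
\[
x_k=-\sum_{j\ne k}u_jx_jw(j).
\]
For large $n$, the terms with $j\in[1,n]\setminus J$ contribute at most $\kappa e^{\eta n}$. Those with $j\notin I$ contribute $O(n^2e^{-\eta\sqrt\delta\,n/2})$. Take $c=\eta\sqrt\delta/3$. \QED

\pf{Theorem \ref{th3}}
This time let $(X',S')$ be a conditionally independent copy of $(X,S)$ given $Y_1,\dots,Y_n$, and put $x=X-X'$. Almost surely $X_j=O(1+|j|)$, and each fixed $v\in\mathcal N$ gives $\sum v_jX_j=0$ a.s. By separability this holds a.s.\ for all $v\in\mathcal N$ at once. The same is true of $X'$. So $x$ satisfies the two standing conditions of Lemma \ref{window} with probability tending to one.

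Let $A=\{k:S_k\in\cA\}$ and $\zeta_k=S_k\I_A(k)$, and define $\zeta'_k$ likewise from $S'$. By Theorem \ref{th1} i), $S_k=Y_k/X_k$ is a function of $Y$, and hence so is $\zeta_k$. As $\zeta_k$ takes countably many values, for every $\ve>0$ there is $m$ such that $\zeta_k$ equals a function of $Y_{k-m},\dots,Y_{k+m}$ with probability at least $1-\ve$. Thus $\PP(\zeta_k\ne\zeta_k')\le2\ve$ for $m<k\le n-m$. It follows that
\begin{equation}\label{most}
x_j=0\quad\text{for all but $o_\PP(n)$ indices }j\in A\cap[1,n].
\end{equation}

Since $\Sigma$ is closed, we can fix $\eta\in(0,1)$ with $|\Sigma_\eta|<p$. Let $Q^{(k)}$ be the projection onto $V_{(\Sigma_\eta)^c}\cap\ell^2(A\cup\{k\})$. The set $A\cup\{k\}$ has the law of $A$ given $k\in A$, so $Q^{(k)}_{kk}>0$ a.s.\ by Lemma \ref{checks}. The norm of $u^k=Q^{(k)}\ee_k/Q^{(k)}_{kk}$ is finite and its law does not depend on $k$. Hence $\|u^k\|\le n$ for all but $o_\PP(n)$ indices $k\in[1,n]$. By \eqref{most}, Lemma \ref{window} applies to all these $u^k$ with $\kappa=0$. So for some $c_1>0$,
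\[
|x_k|\le e^{-c_1n}\quad\text{for all but $o_\PP(n)$ indices }k\in[1,n].
\]

Now apply Lemma \ref{window} a second time, with $\min(\eta,c_1/2)$ in place of $\eta$ and with $\kappa=e^{-c_1n}$. For any $k\in[1,n]$ take $u$ to be the projection of $\ee_k$ onto $V_{(\Sigma_\eta)^c}$, divided by $1-|\Sigma_\eta|$. Then $u_k=1$ and $|u_j|\le1$. With probability tending to one we obtain, for some $c_2>0$,
\[
\max_{1\le k\le n}|X_k-X_k'|\le r_n:=e^{-c_2n}+e^{-c_1n/2}.
\]

Let $\pi_n$ be the conditional probability of this event given $Y_1,\dots,Y_n$, so that $\pi_n\to1$ in probability. Some cube of side $2r_n$ contains $(X_1,\dots,X_n)$ with conditional probability at least $\pi_n$. If $\pi_n>1/2$, this cube also contains the vector of conditional medians. Hence $\max_k|\hat X_{n,k}-X_k|\le2r_n$ with probability tending to one. \QED

\pf{Theorem \ref{th2}}
i) Take $T_n=\max_{1\le k\le n}\hat X_{n,k}$ and use Theorem \ref{th3}.

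\smallskip
ii) By Assumption A there is a $C^1$ function $0\le g_1\le g$, compactly supported in $(0,1)$, such that $q=1-F(\{0\})-\int g_1$ is less than $\beta$ and as close to $p^*$ as we wish. Let $F_1$ be the probability law proportional to $F(\{0\})\delta_0+g_1(s)\,ds$, and write $F=(1-q)F_1+qF_2$. We generate $S$ from a $q$-set $A$, independent of $X$, by drawing $S_k$ from $F_2$ on $A$ and from $F_1$ off $A$. If $S_0$ has law $F_1$, then for real $z\ne0$ and $z'$,
\begin{equation}\label{tv}
d_{TV}(S_0z,S_0z')\le\min\bigl(1,C|z-z'|/|z|\bigr)\le\bigl(C|z-z'|/|z|\bigr)^{1/2}.
\end{equation}

Again by Assumption A, there are a compact symmetric set $D$ with $q<|D|<1$ and a number $\eta>0$ such that $f\ge\eta$ a.e.\ on $D_\eta$. Apply Lemma \ref{checks} to $A^c$ and $D^c$. For almost every $A$ with $0\notin A$, it gives a real $v\in V_D\cap\ell^2(A^c)$ with $v_0=1$. Fix such an $A$ and put $h_k=v_k\sinc^3(\eta k/3)$. Then
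\[
h_0=1,\qquad h=0\text{ on }A,\qquad\sum_k|h_k|^{1/2}<\infty,\qquad h\in V_{D_\eta}.
\]
Since $\int_{D_\eta}|\hat h|^2/f\,d\theta<\infty$, there is $\xi$ in the closed linear span of $X$ with $\EE\xi X_k=h_k$ for all $k$. In particular, $\xi-X_0$ is independent of $X_0$.

Fix $x\in\R$, put $u_n=a_nx+b_n$, and let $\PP_n$ denote probability given $A$ and $X_0>u_n$. Let $0<t=t_n=o(a_n)$. By the Cameron--Martin formula, the $\PP_n$-law of $X+th$ has density
\[
\exp\bigl(t\xi-\tfrac12t^2\EE\xi^2\bigr)\,\I(X_0>u_n+t)
\]
with respect to that of $X$. This density tends to $1$ in $\PP_n$-probability, because $tu_n\to0$ and $u_n(X_0-u_n)$ is asymptotically exponential. So the laws of $(X_0,SX)$ and $(X_0+t,S(X+th))$ are $o(1)$ apart in total variation.

Next condition on $X$ and use \eqref{tv} at the sites outside $A$. Writing $\EE_n$ for expectation under $\PP_n$, we see that the laws of $(X_0+t,S(X+th))$ and $(X_0+t,SX)$ differ by at most
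\[
\sum_k|Cth_k|^{1/2}\,\EE_n|X_k|^{-1/2}=O(t^{1/2}).
\]
The expectations are bounded uniformly. Indeed $X_0>1$ for large $n$, and for $k\ne0$ the variable $X_k$ is Gaussian given $X_0$, with variance at least $1-\sup_{j\neq0}\rho(j)^2$. This is positive because $\rho(j)\to0$.

Thus $(X_0,Y)$ and $(X_0+t,Y)$ are $o(1)$ apart under $\PP_n$. Use this for $t=3j\ve_n$, $j=1,\dots,N$. For any statistic $T$, the events $\{|X_0+3j\ve_n-T(Y)|\le\ve_n\}$ are disjoint. Therefore
\[
\PP_n(|X_0-T(Y)|\le\ve_n)\le1/N+o(1)
\]
uniformly in $T$. Integrate over $A$ by dominated convergence, and let $N\to\infty$. As $\PP(X_0>u_n)=O(1/n)$, we get
\[
\sup_T\PP\bigl(0\notin A,\ X_0>u_n,\ |X_0-T(Y)|\le\ve_n\bigr)=o(1/n).
\]

The site at which $M_n$ is attained is independent of $A$, so it lies in $A$ with probability $q$. By stationarity and Berman's theorem,
\[
\PP(|T_n-M_n|\le\ve_n)\le q+\PP(M_n\le u_n)+\sum_{k=1}^n\PP\bigl(k\notin A,\ X_k>u_n,\ |X_k-T_n|\le\ve_n\bigr)\to q+\Lambda(x).
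\]
Let $x\to-\infty$ and $q\to p^*$. \QED

\section*{References}
{\small\parindent0pt\parskip2pt

Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

Donoho, D.L. and Stark, P.B. (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 906--931.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory} 1, 1--49.

Furstenberg, H., Peres, Y. and Weiss, B. (1995). Perfect filtering and double disjointness. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 453--465.

Geiger, B.C. and Koch, T. (2019). On the information dimension of stochastic processes. \emph{IEEE Trans. Inform. Theory} 65, 6496--6518.

Hashorva, E., Peng, Z. and Weng, Z. (2013). Limit properties of exceedances point processes of scaled stationary Gaussian sequences. arXiv:1310.5260.

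Hashorva, E. and Weng, Z. (2013a). Limit laws for maxima of contracted stationary Gaussian sequences. arXiv:1312.2151.

Hashorva, E. and Weng, Z. (2013b). Berman's inequality under random scaling. arXiv:1309.6136.

Ku\l aga-Przymus, J. and Lema\'nczyk, M.D. (2020). Entropy rate of product of independent processes. arXiv:2004.07648.

Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, New York.

Lev, N., Peled, R. and Peres, Y. (2013). Separating signal from noise. arXiv:1312.6843.

Wolf, J.K. (1983). Redundancy, the discrete Fourier transform, and impulse noise cancellation. \emph{IEEE Trans. Commun.} 31, 458--461.

Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory} 56, 3721--3748.
\par}

\end{document}
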